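# On the lifetime of controller state confidentiality under finite word length

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who listens to the sensors of a linear Gaussian control loop cannot learn the state of an unstable controller, provided that the controller computes with real numbers. We ask how long this protection lasts when the state is stored with $b$ fractional bits. We consider controllers without poles on the unit circle, started from the rounded steady state, with arithmetic errors of size $2^{-b+o(b)}$. If the implementation is deterministic, the attacker eventually recovers the state up to the order of the arithmetic error. To leading order in $b$, and in a time-averaged sense, the attacker's optimal error stays at its ideal level for at least $b\log 2/\log\rho$ and at most $bD_{KY}\log 2/h$ samples. Here $\rho$ is the spectral radius of the controller, $h$ is the sum of the log-moduli of its unstable poles, and $D_{KY}$ is the Kaplan–Yorke dimension of its poles. The first bound is attained by rounding in modal coordinates, and the second by a time-varying, table-based rounding rule. Keeping the ideal level forever requires private randomness, at an asymptotically minimal rate of $h$ nats per sample.

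## 1 Introduction

Control loops in power grids, water networks and process plants are closed over communication links, and whoever taps such a link can follow the measurements. Many stealthy attacks also require the internal state of the controller. Umsonst and Sandberg (2021a) asked when this state can be learned by listening. For a linear Gaussian plant and a linear controller, they proved that the attacker's error tends to zero exactly when the controller has no pole outside the unit circle. An unstable controller therefore protects its own state.

This protection has an unusual source. The controller is deterministic and the attacker sees all of its inputs. The only secret is the initial state, whose digits the unstable poles keep moving into view. A real number never runs out of digits, but a register does. We therefore ask *for how long an unstable controller with finite word length remains confidential*.

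The usual model of rounding errors as independent noise suggests that it remains confidential forever, since noise in the controller is itself a defence. Rounding errors, however, are functions of the state and the input, and the attacker can reproduce them.

### 1.1 Contributions

We consider unstable controllers without poles on the unit circle. The results are asymptotic in the word length, under the accuracy and initialisation conditions of Assumption 3.

Firstly, we give an attack that recovers the state of every deterministic implementation up to the order of its arithmetic error (Theorem 1). For ordinary fixed-point arithmetic, it runs a number of controller copies that does not grow with the word length. It needs no plant model.

Secondly, we determine the shortest and the longest time for which a deterministic implementation is as confidential as the ideal controller. A modal implementation has the shortest lifetime and loses its modes one at a time (Theorem 2). The longest lifetime is given by the Kaplan–Yorke formula, so it also depends on the stable poles (Corollary 1 and Theorem 5). The implementation that attains it uses a clock and large public tables.

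Thirdly, we show that the rate of private randomness needed to keep the ideal level permanently is the sum of the log-moduli of the unstable poles (Theorem 4).

### 1.2 Related work

The closest work is Umsonst and Sandberg (2021a), whose plant and attacker we adopt. Their problem has since been studied experimentally (Umsonst and Sandberg, 2021b), for nonlinear systems (Chong, 2022), and for attackers who read the control signal (Breukelman and Sandberg, 2024). Kim (2026) asks which transmitted signals have to be hidden, and Tsiamis et al. (2017) use the instability of a plant to obtain secrecy. These analyses use real-valued states. Wolleswinkel and Ferrari (2026) do treat number formats, in order to quantify the performance cost of authentication bits.

It is well known that rounding degrades chaotic maps and the ciphers built on them (Li et al., 2005). Grebogi et al. (1988) relate the period of a rounded orbit to the correlation dimension, and Travers and Crutchfield (2011) show that an observer synchronises to a finite-state source. These results suggest that confidentiality is eventually lost, but they do not give its lifetime.

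Several of our tools are classical. The attack rests on shadowing for hyperbolic dynamics (Bowen, 1975). Theorem 5 adapts the second-moment argument behind leftover hashing and channel resolvability (Impagliazzo et al., 1989; Han and Verdú, 1993). The threshold in Theorem 4 has the form of the data-rate theorem (Nair and Evans, 2004), but it involves the poles of the controller and counts random bits instead of transmitted bits.

### 1.3 Notation

Logarithms are natural and $a^+=\max\{a,0\}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. Shannon entropy, differential entropy and mutual information are denoted by $H$, $H_d$ and $I(\cdot\,;\cdot)$. Constants, including those in $O(\cdot)$, may depend on the system and on fixed parameters, but not on time or on the word length.

## 2 Problem formulation

This section introduces the loop, the digital implementations of its controller, and the two problems that we solve.

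### 2.1 Plant and controller model

The plant is
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+v(k),\tag{1}$$
where $w$ and $v$ are independent, zero-mean, white Gaussian noises with covariances $\Sigma_w\ge0$ and $\Sigma_v>0$. The *ideal controller* has a state in $\mathbb R^{n_c}$ and is given by
$$x_c(k+1)=A_cx_c(k)+B_cy(k),\qquad u(k)=C_cx_c(k)+D_cy(k).\tag{2}$$

**Assumption 1.** The pair $(C,A)$ is detectable, no uncontrollable mode of $(A,\Sigma_w^{1/2})$ has modulus one, and (2) is minimal. The system matrix $A_{cl}$ of the loop (1)–(2) is Schur stable.

**Assumption 2.** The matrix $A_c$ has at least one eigenvalue outside the unit circle and none on it.

We choose real coordinates in which $A_c=\operatorname{diag}(A_1,\dots,A_m)$. The block $A_i$ has size $d_i$, all its eigenvalues have modulus $e^{\chi_i}$, and
$$\chi_1>\dots>\chi_p>0>\chi_{p+1}>\dots>\chi_m\ge-\infty .$$
For finite $\chi_i$ and all integers $j$, the norm $\|A_i^j\|$ equals $e^{\chi_ij}$ up to a factor polynomial in $|j|$. The corresponding blocks of $x_c$ and $B_c$ are $x_i$ and $B_i$. The unstable part of the state is $\xi=(x_1,\dots,x_p)$, with matrices $A_+$ and $B_+$.

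Let $h=\sum_{i\le p}d_i\chi_i=\log|\det A_+|$, and define
$$\Gamma(s)=hs+\sum_{i:\,\chi_i>-\infty}d_i\min\{1,(1+s\chi_i)^+\},\qquad D_{KY}=\min_{s\ge0}\Gamma(s).\tag{3}$$
To evaluate the minimum, list the exponents with multiplicity as $\mu_1\ge\dots\ge\mu_{n_c}$. Where exactly $j$ of them contribute to the sum, $\Gamma(s)=j+s(\mu_1+\dots+\mu_j)$. Hence, if $j$ is the largest index with $\mu_1+\dots+\mu_j\ge0$, then
$$D_{KY}=j+\frac{\mu_1+\dots+\mu_j}{|\mu_{j+1}|},$$
with $D_{KY}=n_c$ if $j=n_c$. This is the dimension formula of Kaplan and Yorke (1979).

**Definition 1.** Let $\Lambda\subset\mathbb R^{n_c}$ be a full-rank lattice. An *implementation* with resolution $\delta$ and accuracy $\varepsilon$ is a controller
$$x_c(k+1)=f_k(x_c(k),y(k),R(k))\in\delta\Lambda,\qquad u(k)=g_k(x_c(k),y(k),R(k)),\tag{4}$$
where the measurable maps $f_k$ and $g_k$ differ from the right-hand sides of (2) by at most $\varepsilon$ for all arguments. The $R(k)$ are private discrete random symbols, independent of each other, of the noises and of the initial state. The implementation is *deterministic* if they are absent.

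The freedom in $\Lambda$ covers fixed-point arithmetic in any state coordinates. With $b$ fractional bits, $\delta=2^{-b}$ and $\varepsilon=O(\delta)$. Overflow is not modelled. The *modal implementation* has $\Lambda=\mathbb Z^{n_c}$, computes $u$ as in (2), and sets $x_c(k+1)=[A_cx_c(k)+B_cy(k)]$, where $[\cdot]$ rounds each coordinate to $\delta\mathbb Z$.

**Assumption 3.** We consider families of implementations indexed by $\delta\to0$, with $\Lambda$ fixed and $\delta\le\varepsilon\le\delta^{1-o(1)}$. The pair $(x(0),x_c^\circ)$ has the steady-state distribution of the ideal loop, and $x_c(0)$ is the point of $\delta\Lambda$ nearest to $x_c^\circ$.

We write $L=\log(1/\delta)$ for the word length in nats. The symbol $o(\cdot)$ refers to $\delta\to0$.

### 2.2 Attack model and goals

**Assumption 4.** The attacker knows the plant, the maps $f_k$ and $g_k$, and all probability distributions. To estimate $x_c(k)$, it observes only $Y_k=(y(0),\dots,y(k-1))$.

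Let $\Sigma_c(k)$ be the covariance of $x_c(k)-\mathbb E[x_c(k)\mid Y_k]$, which is the error of the best estimator, linear or not. For the ideal controller, $\Sigma_c(k)$ converges to a matrix $\Pi\ne0$, computed in Proposition 1.

**Definition 2.** The *lifetime* $\tau$ of a family is the supremum of all $t\ge0$ such that
$$\frac1L\sum_{k\le tL}\|\Sigma_c(k)-\Pi\|\to0 .$$
The family is *permanently confidential* if $\limsup_{k\to\infty}\|\Sigma_c(k)-\Pi\|\to0$. The *randomness rate* of an implementation is $\bar R=\limsup_{n}\frac1n\sum_{k<n}H(R(k))$.

A lifetime $\tau$ thus corresponds to about $\tau L$ samples.

**Problem 1.** Find the smallest and the largest lifetime of a deterministic family.

**Problem 2.** Find the smallest asymptotic randomness rate of a permanently confidential family.

## 3 Estimating the state of a digital controller

We begin with a linear attack, which reaches the level $\Pi$, and then give a nonlinear attack that goes below it. After that, we bound the lifetime from both sides.

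### 3.1 A linear attack

**Lemma 1.** After a linear change of output coordinates, the loop (1), (4) satisfies
$$\begin{aligned}\xi(k+1)&=A_+\xi(k)+B_+y(k)+r_+(k),\\ \eta(k+1)&=F\eta(k)+Gy(k)+r_-(k),\\ y(k)&=C_+\xi(k)+C_-\eta(k)+e(k),\end{aligned}\tag{5}$$
with the following properties.

1. $F$ is Schur stable, $(C_+,A_+)$ is observable, and $r_\pm(k)=O(\varepsilon)$.
2. There is a Gaussian vector $\zeta^\circ=(\xi^\circ,\eta^\circ)$ that determines $x_c^\circ$ and $(\xi(0),\eta(0))$, and differs from the latter by $O(\delta)$. Both $\operatorname{Cov}(x_c^\circ)$ and $\operatorname{Cov}(\xi^\circ\mid\eta^\circ)$ are positive definite.
3. The $e(k)$, $k\in\mathbb Z$, are independent standard Gaussian vectors. Those with $k\ge0$ are independent of $\zeta^\circ$ and the private symbols.
4. For some $c>0$ and all $k,a\ge0$, we have $\mathbb P(|x_c(k)|>a)\le c^{-1}e^{-ca^2}$.

*Proof.* Let the ideal loop run in steady state before time zero. By Assumption 1, the plant has a stationary Kalman predictor
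$$\hat x(k+1)=A\hat x(k)+Bu(k)+Ke(k),\qquad e=y-C\hat x,$$
with $A-KC$ stable. Its error $x-\hat x$ does not depend on the controller, so $e$ is white and Gaussian. We scale $y$ so that $e$ has unit covariance.

The vector $\zeta=(\hat x,x_c)$ obeys $\zeta(k+1)=F_z\zeta(k)+G_zy(k)+O(\varepsilon)$, where
$$F_z=\begin{bmatrix}A-KC&BC_c\\0&A_c\end{bmatrix},\qquad G_z=\begin{bmatrix}K+BD_c\\B_c\end{bmatrix},\qquad F_z+G_z\begin{bmatrix}C&0\end{bmatrix}=A_{cl}.$$
The unstable spectral coordinates of $F_z$ are $\xi$. Letting $\eta$ be the stable ones gives (5). An unobservable mode of $(C_+,A_+)$ would be an unstable eigenvalue of $A_{cl}$, so there is none.

Let $\zeta^\circ$ be the value of $\zeta(0)$ before rounding. It is a linear function of the $e(k)$ with $k<0$. The range of its covariance is the reachable subspace of $(A_{cl},G_z)$, which equals that of $(F_z,G_z)$. By minimality, this subspace projects onto the whole controller state space. Since $A_+$ and $F$ have disjoint spectra, it is also the direct sum of the whole $\xi$-space and a subspace of the $\eta$-space. This proves items 2 and 3.

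Finally, $A_{cl}$ is stable, so $\zeta(k)$ stays within $O(\varepsilon)$ of the stationary Gaussian trajectory of the ideal loop. This proves item 4. ∎

Define the positive definite matrix
$$\Omega=\sum_{j\ge1}(C_+A_+^{-j})^TC_+A_+^{-j},\qquad\text{so that}\qquad A_+^T\Omega A_+=\Omega+C_+^TC_+.\tag{6}$$
For $i\le p$, let $\Omega_i$ be the principal submatrix of $\Omega$ on the blocks $i,\dots,p$. Let $\Pi_i$ be the $n_c\times n_c$ matrix that equals $\Omega_i^{-1}$ on these blocks and is zero elsewhere, and let $\Pi_{p+1}=0$.

**Lemma 2.** There are $\alpha<1$, linear functions $\hat\eta(k)$, $\hat x_i(k)$, $z(k)$ of $Y_k$, and vectors $\psi(k)\sim\mathcal N(0,\Omega)$ such that, with $\varepsilon_k=\varepsilon+\alpha^k$,
$$\begin{aligned}\|\eta(k)-\hat\eta(k)\|_2&=O(\varepsilon_k),\\ \|x_i(k)-\hat x_i(k)\|_2&=O(\varepsilon+\|A_i^k\|)\qquad(i>p),\\ \|z(k)-\Omega\xi(k)-\psi(k)\|_2&=O(\varepsilon_k).\end{aligned}\tag{7}$$
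In particular,
$$\Sigma_c(k)\le\Pi_1+O(\varepsilon_k)I.\tag{8}$$

*Proof.* For the first two bounds, run the stable linear recursions from zero. For the third, solve the first line of (5) backwards:
$$\xi(k-j)=A_+^{-j}\xi(k)-\sum_{l=1}^jA_+^{l-j-1}B_+y(k-l)+O(\varepsilon).$$
For $1\le j\le k$, subtracting known terms from $y(k-j)$ therefore leaves $C_+A_+^{-j}\xi(k)+e(k-j)$, up to an error of $L^2$-norm $O(\varepsilon_{k-j})$. Multiply by $(C_+A_+^{-j})^T$ and sum over $j$ to obtain $z(k)$. After increasing $\alpha$, the bound holds with $\psi(k)=\sum_{j\ge1}(C_+A_+^{-j})^Te(k-j)$. The estimates $\Omega^{-1}z(k)$ and $\hat x_i(k)$ give (8). ∎

Once an upper bound like (8) is known, it suffices to bound the trace from below, because for $a\ge0$
$$\Sigma\le\Pi_i+aI\quad\Longrightarrow\quad\|\Sigma-\Pi_i\|\le\operatorname{tr}\Pi_i-\operatorname{tr}\Sigma+(n_c+1)a.\tag{9}$$

### 3.2 Breaking confidentiality with copies of the controller

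Earlier measurements reveal the stable part of the state, and later measurements reveal the unstable part. The attacker can therefore narrow a *past* state down to a few lattice points, and then let each of them catch up with the present.

**Theorem 1.** Consider a deterministic family. Let $t_1>1/\chi_p+1/|\chi_{p+1}|$, where the last term is zero if $p=m$, and let $k_1=\lceil t_1L\rceil$. For small $\delta$, there is an estimator $\hat x_c(k)$, $k\ge k_1$, that uses only $Y_k$ and the description of the controller. It runs $O((\varepsilon/\delta)^{n_c})$ copies of the controller and satisfies
$$\limsup_{k\to\infty}\mathbb E|x_c(k)-\hat x_c(k)|^2=O(\varepsilon^2).$$
Moreover, for every $k_2\ge k_1$,
$$\sum_{k=k_1}^{k_2}\mathbb E|x_c(k)-\hat x_c(k)|^2=O\big((\varepsilon/\delta)^{n_c}\log k_2+k_2\varepsilon^2\big).\tag{10}$$

*Proof.* Choose $t_0$ with $1/|\chi_{p+1}|<t_0<t_1-1/\chi_p$, and let $k_0=\lceil t_0L\rceil$. Run the stable blocks of (2) forwards from zero at time $0$, and the unstable blocks backwards from zero at time $k_1$. Let $\tilde x$ be the resulting vector at time $k_0$. For some constants $c_0,c_1>0$ and small $\delta$,
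$$|x_c(k_0)-\tilde x|\le c_0\varepsilon+\delta^{1+c_1}\big(|x_c(0)|+|x_c(k_1)|\big).$$

Start a copy of (4) at time $k_0$ from each point of $\delta\Lambda$ within $(c_0+1)\varepsilon$ of $\tilde x$, and drive all copies with $y$. Let $\hat x_c(k)$ be the state of smallest norm among the copies. If there is no copy, or if this norm exceeds $L$, set $\hat x_c(k)=0$. On the event $\mathcal E=\{|x_c(0)|\le L,\ |x_c(k_1)|\le L\}$, one copy is the true state.

The complement of $\mathcal E\cap\{|x_c(k)|\le L\}$ has probability $O(e^{-cL^2})$, and the error is always at most $L+|x_c(k)|$. The complement thus contributes $O(\delta^2)$ to the mean square error at time $k$.

On $\mathcal E$, the difference $\Delta$ between a copy and the true state satisfies
$$\Delta(k_0)=O(\varepsilon),\qquad|\Delta(k+1)-A_c\Delta(k)|\le2\varepsilon .$$
Its stable part remains $O(\varepsilon)$. Measure its unstable part in a norm that $A_+$ strictly expands. Once this norm exceeds a fixed multiple of $\varepsilon$, it grows at every later step by at least a fixed factor greater than one. We then say that the copy has escaped. Before that, $\Delta=O(\varepsilon)$.

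On $\mathcal E\cap\{|x_c(k)|\le L\}$, the selected copy has norm at most $|x_c(k)|$, so its error is at most $2|x_c(k)|\le2L$. There are finitely many copies. After a finite random time, every copy that ever escapes therefore has $|\Delta|>2L$ and cannot be selected on this event. Dominated convergence gives the first claim.

By geometric growth, each escaped copy adds $O(\max_{k\le k_2}|x_c(k)|^2)$ to the total squared error on these events. By Lemma 1, this maximum has expectation $O(\log k_2)$, which gives (10). ∎

**Remark 1.** The signals of the digital and the ideal loop differ by $O(\varepsilon)$, and so do the errors of any fixed stable linear filter. The loss of confidentiality cannot be seen in an experiment with the stationary Kalman filter.

### 3.3 What no attacker can estimate

To bound the error from below, we compare the loop with a Gaussian model. We use the following consequence of the chain rule for relative entropy and Pinsker's inequality. Let $(\mathcal F_j)$ be a filtration and let $V$ be $\mathcal F_0$-measurable. Let $\gamma_j$ be standard Gaussian, independent of $\mathcal F_j$ and $\mathcal F_{j+1}$-measurable, and let $a_j$ be $\mathcal F_j$-measurable. Then the total variation distance satisfies
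$$d_{TV}\big((V,(\gamma_j+a_j)_j),\,(V,(\gamma_j)_j)\big)\le\tfrac12\Big(\sum_j\mathbb E|a_j|^2\Big)^{1/2}.\tag{11}$$

Fix $i\le p$. Let $\bar x$, $\bar A$ and $\bar C$ be the parts of $\xi$, $A_+$ and $C_+$ that belong to the blocks $i,\dots,p$.

**Lemma 3.** Let the times $l_0<k$ depend on $\delta$, and let $n=k-l_0$. Suppose that there are random elements $W$, $X$ and $e'(l_0),\dots,e'(k-1)$ with the following properties.

(a) $Y_k$ is a function of $W$ and the vectors $\bar C\bar A^{j-l_0}X+e'(j)$, $l_0\le j<k$. The vector $\bar x(k)-\bar A^nX$ is also such a function, up to an error that tends to zero in probability.

(b) The law of $(W,X,e')$ is within $o(1)$ in total variation of a reference law. Under the reference law, the $e'(j)$ are independent standard Gaussian vectors, independent of $(W,X)$. Furthermore, $X$ given $W$ is Gaussian with covariance at least $\beta^2I$, where $\|\bar A^{-n}\|/\beta\to0$.

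Then, for every fixed $a>0$ and with $Z_i\sim\mathcal N(0,\Omega_i^{-1})$,
$$\inf_\phi\mathbb E\min\{|\bar x(k)-\phi(Y_k)|^2,a\}\ge\mathbb E\min\{|Z_i|^2,a\}-o(1).\tag{12}$$
In particular, $\operatorname{tr}\Sigma_c(k)\ge\operatorname{tr}\Pi_i-o(1)$.

*Proof.* Give the attacker $W$ and the vectors in (a). Under the reference law, the posterior of $\bar A^nX$ is Gaussian, with inverse covariance at most
$$\beta^{-2}(\bar A^{-n})^T\bar A^{-n}+\sum_{j=1}^n(\bar C\bar A^{-j})^T\bar C\bar A^{-j}\le\Omega_i+o(1)I.$$
Shifting a centred Gaussian vector, or increasing its covariance, cannot increase the probability of a centred ball (Anderson, 1955). This gives the bound in (12) for the estimation of $\bar A^nX$ under the reference law. The loss is bounded and Lipschitz, so (a) and (b) transfer the bound to $\bar x(k)$ under the true law. Letting $a\to\infty$ gives the last claim. ∎

**Proposition 1.** Let $i=1$, or let the implementation be modal and $i\le p$. If $t<1/\chi_i$ and $k\to\infty$ with $k\le tL$, then $\operatorname{tr}\Sigma_c(k)\ge\operatorname{tr}\Pi_i-o(1)$. Moreover, $\Pi=\Pi_1$, and every family has lifetime $\tau\ge1/\chi_1$.

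*Proof.* Take $l_0=0$, $W=(\eta^\circ,x_1^\circ,\dots,x_{i-1}^\circ)$ and $X=(x_i^\circ,\dots,x_p^\circ)$. By Lemma 1, $\operatorname{Cov}(X\mid W)$ is a fixed positive definite matrix. If $i>1$, the blocks $x_1,\dots,x_{i-1}$ are exact functions of $W$ and the measurements.

Let $\bar x'$ and $\eta'$ follow (5) without the terms $r_\pm$, starting from $X$ and $\eta^\circ$ and driven by the actual $y$. For $j\le tL$ and some $c_1>0$,
$$|\bar x(j)-\bar x'(j)|+|\eta(j)-\eta'(j)|\le\varepsilon e^{\chi_itL}L^{O(1)}=O(\delta^{c_1}).$$
Set $e'=e+\bar C(\bar x-\bar x')+C_-(\eta-\eta')$. Then $y(j)$ equals $\bar C\bar A^jX+e'(j)$ plus a function of $W$ and $Y_j$, and condition (a) follows by induction on $j$. Condition (b) follows from (11). Lemma 3 proves the first claim.

For the ideal controller, the same argument applies with $e'=e$ and without an upper limit on $k$. Together with (8) and (9), this gives $\Pi=\Pi_1$. The bound on $\tau$ follows from the case $i=1$, again by (8) and (9). ∎

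For the modal implementation, we can now describe the error on the whole time scale $L$.

**Theorem 2.** Let $i(k)=1+\#\{i\le p:\ k\chi_i>L\}$. The modal implementation satisfies, for every $t>0$,
$$\frac1L\sum_{k\le tL}\|\Sigma_c(k)-\Pi_{i(k)}\|\to0 .$$
In particular, its lifetime is $1/\chi_1$.

*Proof.* Since $\Sigma_c(k)$ is bounded, it suffices to let $k/L$ range over a compact subinterval of $(1/\chi_{i-1},1/\chi_i)$. Here the left endpoint is $0$ for $i=1$, and the right endpoint is $\infty$ for $i=p+1$. Proposition 1 bounds the trace from below.

Each block is updated from its own value and $y$ alone. The proof of Theorem 1 therefore applies separately to each of the blocks $1,\dots,i-1$, with $\varepsilon=O(\delta)$. It gives estimates of these blocks whose root mean square error $\theta_k$ satisfies $\sum_k\theta_k^2=O(\log L)$ over the interval.

Take the rows of $z(k)$ for the blocks $i,\dots,p$, subtract the estimated contribution of the first $i-1$ blocks, and multiply by $\Omega_i^{-1}$. By (7), this estimates $\bar x(k)$, and we obtain
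$$\Sigma_c(k)\le\Pi_i+O(\theta_k+\theta_k^2+\varepsilon_k)I.$$
The error terms sum to $O(\sqrt{L\log L})$ by the Cauchy–Schwarz inequality. Now (9) gives the limit. The lifetime is $1/\chi_1$ because $\Pi_2\ne\Pi_1$. ∎

The attacker's error thus descends a staircase $\Pi_1,\Pi_2,\dots,0$, and the fastest mode is lost first.

### 3.4 An entropy budget for confidentiality

We next show that keeping the attacker uncertain consumes entropy. For a matrix $\Sigma$ with $\xi$-block $\Sigma_+$, let
$$\Phi(\Sigma)=-\tfrac12\log\det\big(I-C_+A_+^{-1}\Sigma_+A_+^{-T}C_+^T\big).$$
At $\Sigma=\Pi$, by (6), the matrix in parentheses equals $I-C_+(\Omega+C_+^TC_+)^{-1}C_+^T$, which is positive definite. Its determinant is $\det\Omega/\det(A_+^T\Omega A_+)$, so
$$\Phi(\Pi)=h.\tag{13}$$
The function $\Phi$ is nonnegative on $\{0\le\Sigma\le\Pi\}$ and Lipschitz on a neighbourhood of this set. By (8), there is a constant $k_*\ge n_c$ such that $\Sigma_c(k)$ lies in this neighbourhood for $k\ge k_*$ and small $\delta$.

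**Theorem 3.** For $k_*$ large enough, small $\delta$, and $k_*\le k_0<k_1$,
$$\sum_{k=k_0+1}^{k_1}\Phi(\Sigma_c(k))\le H(x_c(k_0)\mid Y_{k_0})+\sum_{k=k_0}^{k_1-1}H(R(k))+O\big(1+(k_1-k_0)\varepsilon\big).\tag{14}$$
Furthermore, for $k\ge k_*+n_c$,
$$\operatorname{tr}\Sigma_c(k)=O\Big(\varepsilon_k+\sum_{j=0}^{n_c-1}\Phi(\Sigma_c(k-j))\Big).\tag{15}$$

*Proof.* Let $Z=(x_c(k_0),R(k_0),\dots,R(k_1-1))$. By the chain rule,
$$\sum_{k=k_0}^{k_1-1}I(Z;y(k)\mid Y_k)\le H(Z\mid Y_{k_0}),$$
and the right-hand side is at most the sum of the entropies in (14).

Given $Z$ and $Y_k$, the vector $\xi(k)$ is known. By (7) and the Gaussian maximum entropy bound,
$$H_d(y(k)\mid Y_k,Z)\le H_d(e(k))+O(\varepsilon_k).$$

Given only $Y_k$, the law of $y(k)$ is a convolution with a standard Gaussian, and its score is $-\mathbb E[e(k)\mid Y_{k+1}]$. Its Fisher information matrix therefore has mean $I-M(k)$, where $M(k)$ is the error covariance of $e(k)$ given $Y_{k+1}$. Stam's inequality (Stam, 1959), in matrix form, states that a vector in $\mathbb R^n$ with Fisher information matrix $J$ has differential entropy at least $\frac n2\log(2\pi e)-\frac12\log\det J$. Together with Jensen's inequality, it gives
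$$H_d(y(k)\mid Y_k)\ge H_d(e(k))-\tfrac12\log\det(I-M(k)).$$

By (5) and (7), $e(k)+C_+A_+^{-1}\xi(k+1)$ is within $O(\varepsilon_k)$ in $L^2$ of a function of $Y_{k+1}$. Hence
$$M(k)=C_+A_+^{-1}\Sigma_+(k+1)A_+^{-T}C_+^T+O(\varepsilon_k),$$
where $\Sigma_+(k)$ is the $\xi$-block of $\Sigma_c(k)$. It follows that $I(Z;y(k)\mid Y_k)\ge\Phi(\Sigma_c(k+1))-O(\varepsilon_k)$. Summing over $k$ proves (14).

Since $-\log\det(I-M)\ge\operatorname{tr}M$, the vector $C_+A_+^{-1}\xi(k-j)$ can be estimated from $Y_{k-j}$ with mean square error at most $2\Phi(\Sigma_c(k-j))$. Up to $O(\varepsilon)$ and a function of $Y_k$, this vector equals $C_+A_+^{-j-1}\xi(k)$. Observability of $(C_+,A_+)$ now bounds $\operatorname{tr}\Sigma_+(k)$, and (7) bounds the stable blocks. This proves (15). ∎

**Corollary 1.** Every deterministic family has $\tau\le D_{KY}/h$. If equality holds, then $\frac1L\sum_{\tau L<k\le tL}\operatorname{tr}\Sigma_c(k)\to0$ for every $t>\tau$.

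*Proof.* An integer-valued variable with second moment $a^2$ has entropy at most $\log(1+a)+O(1)$, and a cube of side $\delta$ contains $O(1)$ points of $\delta\Lambda$. If each block $x_i(k_0)$ is within $a_i$ in $L^2$ of a function of $Y_{k_0}$, it follows that
$$H(x_c(k_0)\mid Y_{k_0})\le\sum_id_i\log(1+a_i/\delta)+O(1).$$

Let $s$ minimise $\Gamma$, so that $s<D_{KY}/h$, and let $k_0=\lceil sL\rceil+k_*$. We may take $a_i=O(1)$ for $i\le p$, and $a_i=O(\varepsilon+\|A_i^{k_0}\|)$ for $i>p$. The entropy is then at most $(\Gamma(s)-hs)L+o(L)$. For $t>s$, (14) gives
$$\sum_{k_0<k\le tL}\Phi(\Sigma_c(k))\le(D_{KY}-hs)L+o(L).$$
If $s<t<\tau$, the left-hand side equals $h(t-s)L+o(L)$ by (13). Thus $\tau\le D_{KY}/h$.

If $\tau=D_{KY}/h$, the terms with $k\le\tau L$ use up the right-hand side. The remaining terms are nonnegative and sum to $o(L)$, and (15) completes the proof. ∎

The minimum in (3) reflects two ways of losing digits. The unstable modes disclose them at the rate $h$, and the stable modes erase them.

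## 4 Defence mechanisms

We now show that the bounds that follow from Theorem 3 are attained. We first allow private randomness, and then replace it with digits that the controller already holds.

### 4.1 Private random bits

**Theorem 4.** Every permanently confidential family has $\liminf_{\delta\to0}\bar R\ge h$. Conversely, there is a permanently confidential family with $\bar R\to h$ and $\varepsilon=\delta e^{O(\sqrt L)}$.

*Proof.* For necessity, take $k_0=k_*$ in (14), divide by $k_1$, let $k_1\to\infty$, and use (13).

For sufficiency, let $\Lambda=\mathbb Z^{n_c}$ and
$$N=\lceil\sqrt L\rceil,\qquad\kappa_i=\max_{0\le j\le N}\|A_i^j\|,\qquad\sigma=\delta L^3\max_{i\le p}\kappa_i .$$
Use the modal implementation, except at the *injection times* $l=N,2N,\dots$, where
$$x_i(l)=[A_ix_i(l-1)+B_iy(l-1)+\sigma\nu_i(l)],\qquad i\le p.\tag{16}$$
Here $\nu_i(l)$ is obtained by rounding an independent standard Gaussian vector $\gamma_i(l)$ to the grid of mesh $1/(L^2\kappa_i)$. It is set to zero if $|\gamma_i(l)|>L$.

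The accuracy is $\varepsilon=O(\sigma L)=\delta e^{O(\sqrt L)}$. Each $\nu_i(l)$ takes at most $e^{d_i\chi_iN}L^{O(1)}$ values, so $\bar R\le h+o(1)$. By (8) and (9), it remains to verify the conditions of Lemma 3, with $i=1$, for an arbitrary $k=k(\delta)\ge N$.

Let $l_0$ be the largest multiple of $N$ not exceeding $(k-2L/\chi_p)^+$. Then $k-l_0=O(L)$. We define processes $\xi'$ and $\eta'$ on $[l_0,k]$ as follows.

- If $l_0=0$, they start from $\xi^\circ$ and $\eta^\circ$. Otherwise, $\eta'(l_0)=F\eta(l_0-1)+Gy(l_0-1)$.
- At each injection time $l\ge l_0$, we set $\xi'(l)=A_+\xi(l-1)+B_+y(l-1)+\sigma\gamma(l)$.
- All other steps follow (5) without the terms $r_\pm$.

Between two injections, the errors in block $i$ are amplified by at most $\kappa_i$. Hence both $x_i-x_i'$ and $A_i(x_i-x_i')$ have $L^2$-norm
$$O\big(\kappa_i(\sigma/(L^2\kappa_i)+N\delta)\big)=O(\sigma/L^2).$$
The event $|\gamma_i(l)|>L$ does not affect this bound, since its probability is $O(e^{-L^2/4})$.

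At injection times $l>l_0$, and at all times $j$ in the interval, we can therefore write
$$\xi'(l)=A_+\xi'(l-1)+B_+y(l-1)+\sigma\gamma'(l),\qquad y(j)=C_+\xi'(j)+C_-\eta'(j)+e'(j).$$
The shifts $\gamma'(l)-\gamma(l)$ and $e'(j)-e(j)$ are determined before $\gamma(l)$ and $e(j)$, respectively, are drawn. They have $L^2$-norm $O(L^{-2})$, and there are $O(L)$ of them.

Let $X=\xi'(l_0)$ and $W=(W_0,(\gamma'(l))_{l_0<l\le k})$. If $l_0=0$, take $W_0=\eta^\circ$. Otherwise, let $W_0$ consist of $\zeta^\circ$ and all $e(j)$ and $\gamma(l)$ before time $l_0$. The last display gives condition (a). By (11) with $V=(W_0,X)$, we may replace $\gamma'$ and $e'$ with independent standard Gaussian vectors at a cost of $o(1)$ in total variation.

If $l_0=0$, then $\beta$ is a constant and $n=k\to\infty$. If $l_0>0$, then $\beta=\sigma\ge\delta$ and $\|A_+^{-n}\|\le\delta^{2-o(1)}$. In both cases condition (b) holds. ∎

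This defence is a discrete version of the noise injection of Umsonst and Sandberg (2021a). Because the controller is unstable, the amplitude of the noise can tend to zero with $\delta$. Its entropy rate cannot.

### 4.2 The rounding rule as a defence

The modal implementation runs out of digits in its fastest mode while the other modes still hold unused ones. A better rule passes those digits on by hashing the whole state into the perturbation in (16).

**Theorem 5.** There is a deterministic, time-varying family with $\varepsilon=\delta e^{O(\sqrt L)}$ and lifetime $D_{KY}/h$.

*Proof.* Fix $t<t'<D_{KY}/h$ with $t'<t+1/\chi_1$, and let $k_2=\lfloor tL\rfloor$. We call (16) the *randomised controller*. The *table controller* is obtained by setting $\nu_i(l)=T_{i,l}(x_c(l-1))$, where the tables $T_{i,l}$ are public. We draw all table entries independently, with the law of $\nu_i(l)$, and show that some outcome is good.

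*Step 1: no state is likely.* Drive the randomised controller with a fixed sequence $y$. We claim that, uniformly in $y$, in $j\le k_2$ and in $a\in\delta\mathbb Z^{n_c}$,
$$\mathbb P(x_c(j)=a)\le e^{-L\Gamma(j/L)+o(L)}\le\delta^{D_{KY}-o(1)}.\tag{17}$$
For each invertible block, let $a_i(l)$ solve the ideal recursion backwards from $a_i(j)=a_i$. Let $r_i(n)$ be the deviation from (2) in the step from $n$ to $n+1$. If $x_c(j)=a$, then
$$x_i(l)-a_i(l)=-\sum_{n=l}^{j-1}A_i^{l-n-1}r_i(n).$$

At $l=0$, this confines $x_i^\circ$ to a fixed ball. Its radius is $O(\varepsilon)$ for $i\le p$, and $\varepsilon e^{|\chi_i|j}L^{O(1)}$ for $i>p$. All marginals of $x_c^\circ$ have bounded densities. Using the blocks whose radius is less than one, we find that this event has probability at most $e^{-L\Gamma(j/L)+hj+o(L)}$.

Now let $l\le j$ be an injection time and $i\le p$. The deviations are $O(\delta)$ until the next injection, which enters the sum with the factor $A_i^{-N}$. Hence
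$$|x_i(l)-a_i(l)|\le\sigma e^{-\chi_iN}L^{O(1)} .$$
Given the past, this requires either that $|\gamma_i(l)|>L$ or that $\gamma_i(l)$ lies in a ball of radius $e^{-\chi_iN}L^{O(1)}$. The conditional probability that this holds for all $i\le p$ is at most $e^{-hN}L^{O(1)}$. The $\lfloor j/N\rfloor=O(\sqrt L)$ injection times together give a factor $e^{-hj+o(L)}$, which proves (17).

*Step 2: a short description of the trajectory.* Let $\omega$ consist of the following items:

- $\eta^\circ$, rounded to mesh $L^{-2}$;
- $x_i^\circ$, rounded to mesh $e^{-\chi_it'L}$, for each $i\le p$ with $\chi_it'\le1$;
- $x_i(0)$ and all $\nu_i(l)$ with $l\le l_i=\lfloor(t'-1/\chi_i)L\rfloor$, for each $i\le p$ with $\chi_it'>1$.

Let $P(\omega)$ be the law of $\omega$ for the randomised controller. It does not depend on $y$. Let $\mathcal W$ be the set of descriptions that can occur when $|\zeta^\circ|\le L$. Each unstable block contributes at most $e^{d_i\chi_it'L+o(L)}$ possibilities, so
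$$P(\mathcal W)\to1,\qquad|\mathcal W|\le e^{ht'L+o(L)}.\tag{18}$$

From $\omega$ and $Y_j$ we form approximations $\xi^\omega(j)$ and $\eta^\omega(j)$. A block with $\chi_it'>1$ is reproduced exactly up to time $l_i$ and follows the ideal recursion afterwards. The other unstable blocks, and $\eta$, follow the ideal recursion from their rounded initial values.

For $j\le k_2$, the error in block $i$ is at most $\delta^{\chi_i(t'-t)-o(1)}$, and the error in $\eta$ is $O(L^{-2})$. These bounds hold surely, for both controllers and all tables. The approximations at time $j$ use only those $\nu_i(l)$ with $l\le j$.

*Step 3: the two controllers are indistinguishable.* In both loops, replace the output equation with
$$y(j)=C_+\xi^\omega(j)+C_-\eta^\omega(j)+e(j).$$
By (11), this changes the law of $(\omega,Y_{k_2})$ by $O(L^{-3/2})$ in total variation. For each fixed $\omega$, the new equation defines a probability density $\ell(y\mid\omega)$.

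The joint density of $(\omega,Y_{k_2})$ is now $P(\omega)\ell(y\mid\omega)$ for the randomised controller, and $P_T(\omega;y)\ell(y\mid\omega)$ for the table controller. Here $P_T(\omega;y)$ is the probability, over $\zeta^\circ$, that the table controller produces $\omega$ when driven by the fixed sequence $y$. A trajectory reads each table only once, so $\mathbb E_TP_T(\omega;y)=P(\omega)$.

The second moment $\mathbb E_TP_T(\omega;y)^2$ is the probability that two trajectories both produce $\omega$, when they have independent initial vectors and share the tables and $y$. Until they are in the same state at the same time, they read different table entries. Up to that time, the second trajectory can be coupled with a randomised controller that is independent of the first trajectory. By (17) and a union bound, the probability of a meeting, given the first trajectory, is at most $q=\delta^{D_{KY}-o(1)}$. Hence
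$$\mathbb E_TP_T(\omega;y)^2\le P(\omega)^2+qP(\omega).$$
The expected total variation distance between the two joint laws is therefore
$$\begin{aligned}\mathbb E_T\sum_\omega\int\big(P(\omega)-P_T(\omega;y)\big)^+\ell(y\mid\omega)\,dy&\le1-P(\mathcal W)+\sum_{\omega\in\mathcal W}\sqrt{qP(\omega)}\\&\le1-P(\mathcal W)+\sqrt{q|\mathcal W|}.\end{aligned}$$
This tends to zero by (18), since $ht'<D_{KY}$. For each $\delta$, fix tables for which the distance is at most its expectation. The resulting controller is deterministic.

*Step 4: conclusion.* In both loops, $\xi(k)$ is within $o(1)$ of the same function of $(\omega,Y_k)$. The proof of Theorem 4 established (12) for the randomised controller. By Step 3, (12) also holds for the table controller, uniformly in $N\le k\le k_2$. By (8) and (9), the limit in Definition 2 holds for $t$.

Letting $t$ increase to $D_{KY}/h$ sufficiently slowly as $\delta\to0$ gives a single family with $\tau\ge D_{KY}/h$. Corollary 1 gives equality. ∎

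**Corollary 2.** Under Assumptions 1–4, the smallest and the largest lifetime of a deterministic family are $1/\chi_1$ and $D_{KY}/h$. The smallest asymptotic randomness rate for permanent confidentiality is $h$.

**Remark 2.** Theorem 5 is an existence result. The implementation gives up $O(\sqrt b)$ of its $b$ bits of accuracy, and we do not provide a compact form of its tables. Definition 1 also excludes secret memory other than $x_c$, so Theorem 1 is not an attack on a separately keyed pseudorandom generator.

## 5 Examples

The numbers in this section evaluate the leading-order formulas with $L=b\log2$. They are not simulation results.

### 5.1 The three-tank system

The unstable controller for the three-tank system in Umsonst and Sandberg (2021a) has the poles $1.5$, $-0.5175$ and $-0.1066$. Thus $h=\chi_1=0.405$, $\chi_2=-0.659$ and $D_{KY}=1.616$.

| Fractional bits | Shortest lifetime (samples) | Longest lifetime (samples) |
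|---|---|---|
| 16 | 27 | 44 |
| 32 | 55 | 88 |
| 64 | 109 | 177 |

With the sampling period of $0.5$ s, the longest lifetime for 32 bits is about 44 s. In this example $D_{KY}/h=1/\chi_1+1/|\chi_2|$, so the waiting time in Theorem 1 cannot be shortened for all implementations. Permanent confidentiality requires $\log_21.5=0.585$ random bits per sample.

### 5.2 Two unstable poles

Consider a controller with the poles $2$, $1.1$ and $0.9$, and let $b=32$. Here $D_{KY}=3$ and $h=0.788$. The modal implementation loses its first mode after about 32 samples and its second after about 233. The implementation of Theorem 5 keeps both modes confidential for about 84 samples. By Corollary 1, it then loses both at once.

## 6 Conclusion and future work

For unstable controllers without poles on the unit circle, the confidentiality of a deterministic digital implementation lasts for a time proportional to the word length. The smallest possible constant is set by the fastest pole, and the largest by the Kaplan–Yorke dimension. Permanent confidentiality requires fresh randomness at the rate at which the unstable poles disclose digits.

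Several questions remain open. We do not know whether ordinary rounding in generic state coordinates already attains the longest lifetime, nor what the largest attainable error is at randomness rates below $h$. Controllers with integrators and floating-point formats need a separate analysis. The same holds for lower bounds in which the initial state is drawn from a stationary distribution of the digital loop.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6.

Bowen, R. (1975). *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Springer.

Breukelman, E. and Sandberg, H. (2024). Unknown input observers breaking confidentiality of controller states. *IEEE Conference on Decision and Control*.

Chong, M. S. (2022). Controller confidentiality for nonlinear systems under sensor attacks. arXiv:2202.00664.

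Grebogi, C., Ott, E. and Yorke, J. A. (1988). Roundoff-induced periodicity and the correlation dimension of chaotic attractors. *Phys. Rev. A*, 38.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory*, 39.

Impagliazzo, R., Levin, L. A. and Luby, M. (1989). Pseudo-random generation from one-way functions. *ACM Symposium on Theory of Computing*.

Kaplan, J. L. and Yorke, J. A. (1979). Chaotic behavior of multidimensional difference equations. In *Lecture Notes in Mathematics* 730. Springer.

Kim, H. (2026). Selective confidentiality certificates for causal public-information stealth attacks. arXiv:2612.00588.

Li, S., Chen, G. and Mou, X. (2005). On the dynamical degradation of digital piecewise linear chaotic maps. *Int. J. Bifurcation and Chaos*, 15.

Nair, G. N. and Evans, R. J. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 43.

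Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2.

Travers, N. F. and Crutchfield, J. P. (2011). Asymptotic synchronization for finite-state sources. *J. Stat. Phys.*, 145.

Tsiamis, A., Gatsis, K. and Pappas, G. J. (2017). State-secrecy codes for networked linear systems. arXiv:1709.04530.

Umsonst, D. and Sandberg, H. (2021a). On the confidentiality of controller states under sensor attacks. *Automatica*, 123. arXiv:2001.02714.

Umsonst, D. and Sandberg, H. (2021b). Experimental evaluation of sensor attacks and defense mechanisms in feedback systems. arXiv:2111.03407.

Wolleswinkel, B. and Ferrari, R. (2026). Quantifying control performance loss for a least significant bits authentication scheme. arXiv:2604.05706.
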